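# On the Smallest Error of Kernel Estimators of a Log-Concave Density

Claude

*Autonomous unpublished manuscript*

A sample of size $n$ is drawn from a log-concave density $p$ on $R^s$, and $p$ is estimated with a non-random kernel that may depend on both $n$ and $p$. We show that, for fixed $s$, the infimum of the relative mean integral square error over all kernels and all log-concave densities is asymptotic to

$$\Big(\frac{2}{\pi^2}\Big)^s s!\,m_s\,\frac{(\ln\ln n)^s}{n},$$

where $m_s$ is the least volume product of a symmetric convex body in $R^s$. For $s\le 3$ the constant is $(8/\pi^2)^s$. On the line and in the plane, densities that asymptotically attain the infimum converge, after affine changes of variables, to a product of Laplace densities.

## 1. INTRODUCTION

Suppose that $X_1,\dots,X_n$ are independent observations with a density $p\in L_2(R^s)$ and characteristic function $f$. A non-random kernel $p_n\in L_2$ defines an estimator and its mean integral square error,

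$$\hat p_n(x)=\frac1n\sum_{k=1}^n p_n(x-X_k),\qquad I_n=E\int_{R^s}[\hat p_n(x)-p(x)]^2\,dx .$$

By [1] and [2], the minimum of $I_n$ over all kernels is

$$I_n^*(p)=\frac1{(2\pi)^s}\int_{R^s}\frac{|f(t)|^2\,(1-|f(t)|^2)}{1+(n-1)|f(t)|^2}\,dt .\tag{1}$$

For $s=2$, Mirzachmedov and Chashimov [1] obtain the order $\ln^2 n/n$ for Cauchy densities. Their smallest error, of order $\ln n/n$, occurs at the normal density. We ask how far this can be improved. Some restriction on $p$ is needed, since the order $1/n$ is reached exactly when $f$ has compact support [3], [4]. We keep one qualitative property of the normal density, the concavity of $\ln p$.

Write $\|p\|$ for the $L_2$ norm, $|S|$ for the Lebesgue measure of a set $S$, and $\mathcal L_s$ for the class of log-concave densities on $R^s$. As in [5], we use the relative error, which is invariant under affine maps:

$$R_n(p)=\frac{I_n^*(p)}{\|p\|^2},\qquad R_n^*=\inf_{p\in\mathcal L_s}R_n(p).$$

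Let $K^\circ$ denote the polar of $K$, and put

$$m_s=\min_{K=-K}|K|\,|K^\circ|,\qquad \gamma_s=\Big(\frac2{\pi^2}\Big)^s s!\,m_s,\qquad \ell_n=\ln\ln n,$$

the minimum being over symmetric convex bodies in $R^s$. Our main result (Theorem 3) is that, for fixed $s$,

$$R_n^*\sim\gamma_s\,\ell_n^s/n .$$

Thus $\gamma_s\le(8/\pi^2)^s$, with equality precisely when Mahler's inequality $m_s\ge 4^s/s!$ holds. That inequality is trivial for $s=1$, and is proved in [6] for $s=2$ and in [7] for $s=3$. Nothing below depends on its status in higher dimensions. Kuperberg's bound $m_s\ge\pi^s/s!$ [8] gives $\gamma_s\ge(2/\pi)^s$ for all $s$.

Most favourable densities for second-order kernels were studied in [9] and [10]. For arbitrary kernels the question is an uncertainty principle for the volume of the set where $f$ is not small. The inequalities of Nazarov and Jaming [11], and the sharp concentration theorem of [12], use a single truncation radius. For exponential tails they give no lower bound for $nI_n^*$ that grows with $n$.

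It is classical that a nonzero bounded analytic function in a strip can decay at most double-exponentially; see [13] for recent sharp thresholds of this kind and [14] for related Remez inequalities. This accounts for the iterated logarithm. Our contribution is the exact multivariate constant, its attainment by log-concave densities, and the resulting identity with $m_s$. Analytic functions on tubes were connected with the volume product, in a different way, by Nazarov [15].

We shall use two consequences of (1). The integrand is at most $\min(1/n,|f|^2)$. Where $|f|\ge n^{-1/4}$ it is at least $n^{-1}[(1+n^{-1/2})^{-1}-|f|^2]$. Hence

$$nI_n^*(p)\ \ge\ \frac{|\{t:|f(t)|\ge n^{-1/4}\}|}{(2\pi)^s(1+n^{-1/2})}-\|p\|^2, \tag{2}$$

and, for every measurable $S$,

$$(2\pi)^s I_n^*(p)\ \le\ \frac{|S|}{n}+\int_{R^s\setminus S}|f(t)|^2\,dt. \tag{3}$$

## 2. ASYMPTOTIC LOWER BOUND FOR $I_n^*$

**Definition.** Put $\Lambda(y)=\int e^{(y,x)}p(x)\,dx$. The *Laplace domain* $\Omega$ of $p$ is the interior of the convex set $\{y:\Lambda(y)<\infty\}$. Its *difference set* is $\Omega-\Omega=\{y_1-y_2:y_1,y_2\in\Omega\}$.

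Log-concavity is not assumed in this section, and the origin may lie on the boundary of $\Omega$.

**Theorem 1.** *If a density $p\in L_2$ has a non-empty Laplace domain $\Omega$, then*

$$\liminf_{n\to\infty}\frac{n}{\ell_n^s}\,I_n^*(p)\ \ge\ \frac{|\Omega-\Omega|}{(2\pi^2)^s},$$

*where the right side may be infinite.*

The proof rests on the following estimate.

**Lemma 1.** *Let $C\subset R^s$ be a convex body, $\rho>0$ and $M>1$. Suppose that $M^{-1}\le\Lambda\le M$ on $C_1=\{y:\operatorname{dist}(y,C)\le3\rho\}$. Then for $T\ge1$*

$$\int_{T(C-C)}\ln\frac1{|f(t)|}\,dt\le c\,T^s e^{\pi T},$$

*where $c$ depends only on $C,\rho,M$.*

**Proof.** The constants $c_1,c_2,\dots$ depend only on $C,\rho,M$. The function

$$F(z)=\int e^{-i(z,x)}p(x)\,dx$$

is holomorphic and bounded by $M$ in the tube $\operatorname{Im}z\in\operatorname{int}C_1$. So $u=\ln(|F|/M)$ is plurisubharmonic and non-positive there. At real points, $|u|\ge\ln(1/|f|)$.

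Fix $t=Tv$, where $v=y_1-y_2$ and $y_1,y_2\in C$, and let $y_0=(y_1+y_2)/2$. The function $\zeta\mapsto u(iy_0+\zeta v)$ is subharmonic and non-positive in the strip $|\operatorname{Im}\zeta|<1/2$. Its value at $\zeta=0$ is at least $-2\ln M$.

Map the strip onto the unit disc by

$$\xi=\tanh\frac{\pi(\zeta-T)}2 .$$

Choose $r\in(0,1/2)$ so that $|\xi|\le r$ implies $|\zeta-T|\operatorname{diam}C\le\rho$. The image $\xi_0$ of $\zeta=0$ satisfies $|\xi_0|=\tanh(\pi T/2)>r$ and

$$\ln(1/|\xi_0|)\ge1-|\xi_0|\ge e^{-\pi T}.$$

Let $m\le0$ be the maximum of our function on the circle $|\xi|=r$. The maximum principle in the annulus $r<|\xi|<1$ gives

$$-2\ln M\le m\,\frac{\ln|\xi_0|}{\ln r}.$$

Consequently there is a point $z_1$ with

$$\operatorname{Im}z_1\in C,\qquad |z_1-t-iy_0|\le\rho,\qquad |u(z_1)|\le c_1e^{\pi T}.$$

Apply the sub-mean value inequality to the complex ball of radius $2\rho$ about $z_1$. This ball contains all $x+iy$ with $|x-t|\le\rho/2$ and $|y-y_0|\le\rho/2$. By Fubini's theorem, some $y$ with $|y-y_0|\le\rho/2$ satisfies

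$$\int_{|x-t|\le\rho/2}|u(x+iy)|\,dx\le c_2e^{\pi T}.\tag{4}$$

It remains to pass to real points. Fix $\kappa>0$ such that $\kappa|y'|\le\rho/4$ for all $y'\in C_1$. Since $\Lambda$ is convex and $\Lambda(0)=1$, we have $\Lambda(\theta y)\le M$ for $0\le\theta\le1+\kappa$. Thus $\zeta\mapsto F(x+\zeta y)$ is continuous and bounded by $M$ in the strip $0\le\operatorname{Im}\zeta\le1+\kappa$, and holomorphic inside. The Poisson inequality at $\zeta=i$ yields

$$\int_{-\kappa}^{\kappa}|u(x+\sigma y)|\,d\sigma\le c_3|u(x+iy)| .$$

Integrate this over $|x-t|\le\rho/2$. Using (4) and $|\sigma y|\le\rho/4$, we obtain

$$\int_{|x-t|\le\rho/4}|u(x)|\,dx\le c_4e^{\pi T}.$$

The set $T(C-C)$ is covered by at most $c_5T^s$ such balls with centres in it. This proves Lemma 1.

**Proof of Theorem 1.** Under the hypotheses of Lemma 1, take $T=(\ell_n-\sqrt{\ell_n})/\pi$. By Markov's inequality, the part of $T(C-C)$ on which $|f|<n^{-1/4}$ has measure at most

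$$\frac{4cT^se^{\pi T}}{\ln n}=4cT^se^{-\sqrt{\ell_n}}\to0 .$$

Therefore (2) gives

$$nI_n^*(p)\ge(1-o(1))\,\frac{|C-C|}{(2\pi^2)^s}\,\ell_n^s-\|p\|^2,\tag{5}$$

where the term $o(1)$ depends only on $n,C,\rho,M$.

Every convex body $C\subset\Omega$ satisfies these hypotheses for some $\rho$ and $M$. Letting $C$ increase to $\Omega$ completes the proof.

## 3. ATTAINMENT OF THE BOUND BY LOG-CONCAVE DENSITIES

Let $p_0=e^{-\varphi_0}\in\mathcal L_s$, with $\varphi_0$ convex and lower semicontinuous. Integrability implies $\varphi_0(x)\ge a|x|-a'$ for some $a>0$ and $a'$. Hence the Laplace domain $\Omega$ contains the origin.

Suppose that $\Omega$ is bounded, and let

$$h(w)=\sup_{y\in\Omega}(y,w)\ge0 .$$

If $y$ is the slope of an affine minorant of $\varphi_0$, then for $0<\theta<1$

$$\Lambda(\theta y)\le\text{const}\cdot\int e^{-(1-\theta)\varphi_0}\,dx<\infty ,$$

so $y\in\overline\Omega$. Since $\varphi_0$ is the supremum of its affine minorants,

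$$\varphi_0(x+w)\le\varphi_0(x)+h(w)\qquad(x,w\in R^s).\tag{6}$$

In particular $\varphi_0$ is finite and Lipschitz. Let $N(t)$ be the norm whose open unit ball is $\Omega-\Omega$.

**Theorem 2.** *Let $p_0\in\mathcal L_s$ have a bounded Laplace domain $\Omega$, and let $0<\varepsilon<1$. There is a log-concave density $p$ with $|p-p_0|\le\varepsilon p_0$ everywhere, and hence with the same Laplace domain, such that*

$$\lim_{n\to\infty}\frac n{\ell_n^s}\,I_n^*(p)=\frac{|\Omega-\Omega|}{(2\pi^2)^s}.$$

*Moreover, for every $\delta>0$ there are $B,c>0$ for which its characteristic function satisfies*

$$|f(t)|\le B\exp\{-c\,e^{\pi N(t)/(1+\delta)}\}.\tag{7}$$

Two lemmas are needed. The first shows that, after a slight change of $p_0$, log-concavity survives convolution with any sufficiently concentrated law, log-concave or not. The second supplies concentrated laws with rapidly decreasing characteristic functions. Concentration is measured by the weight

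$$\omega(w)=(1+|w|)^{s+5}e^{h(w)},$$

which satisfies $\omega(0)=1$, $\omega(w)\ge1+|w|$ and $\omega(w+w')\le\omega(w)\,\omega(w')$.

**Lemma 2.** *For $p_0$ and $\varepsilon$ as in Theorem 2 there are a density $g$ and a number $\eta>0$ with the following property. Whenever a random vector $W$ satisfies $E\,\omega(W)\le1+\eta$, the density $p(x)=E\,g(x-W)$ is log-concave and $|p-p_0|\le\varepsilon p_0$.*

**Proof.** Let $\varrho$ be the probability density proportional to $(1+|x|^2/\tau^2)^{-(s+2)/2}$. Put

$$\varphi=\varphi_0*\varrho+\text{const},\qquad g=e^{-\varphi},$$

with the constant chosen so that $g$ is a density. The function $\varphi$ is smooth and convex, and satisfies (6). Since $\varphi_0$ is Lipschitz and $\int|x|\varrho\,dx=O(\tau)$, we can fix $\tau$ so small that $|g-p_0|\le\varepsilon p_0/3$.

Below, $A$ denotes constants depending only on $p_0$ and $\tau$. We have

$$|\nabla\varrho|\le A\varrho,\qquad \varrho(x-w)\le A(1+|w|)^{s+2}\varrho(x).$$

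Let $v$ be a unit vector and $H=\partial_v^2\varphi$. The distribution $\partial_v^2\varphi_0$ is a non-negative measure whose mass on unit balls is uniformly bounded, and $H$ is its convolution with $\varrho$. It follows that

$$0\le H\le A,\qquad|\nabla H|\le AH,\qquad H(x-w)\le A(1+|w|)^{s+2}H(x).\tag{8}$$

The Hessian of $\varphi$ is non-negative and bounded, so the Cauchy–Schwarz inequality also gives

$$|\nabla\partial_v\varphi|\le A\sqrt H.\tag{9}$$

Fix $x$. Put $a=\partial_v\varphi(x)$, $D=\partial_v+a$ and $b(z)=a-\partial_v\varphi(z)$. The operator $D$ has constant coefficients, and

$$D^2g=(b^2-H)g,\qquad b(x)=0 .$$

By (8) and (9),

$$|\nabla b(x-w)|\le A(1+|w|)^{(s+2)/2}\sqrt{H(x)},$$

$$|b(x-w)|\le A|w|(1+|w|)^{(s+2)/2}\sqrt{H(x)} .$$

By (6), $g(x-w)\le e^{h(w)}g(x)$ and $|\nabla g|\le Ag$. Combining these estimates,

$$|\nabla D^2g(x-w)|\le A(1+|w|)^{s+4}e^{h(w)}H(x)g(x).$$

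Now integrate the bounds for $\nabla g$ and $\nabla D^2g$ along the segment from $x$ to $x-w$. Since $|w|(1+|w|)^{s+4}e^{h(w)}\le\omega(w)-1$, we get

$$|g(x-w)-g(x)|\le A_0(\omega(w)-1)\,g(x),$$

$$|D^2g(x-w)+H(x)g(x)|\le A_0(\omega(w)-1)\,H(x)g(x),$$

with $A_0$ independent of $x$, $v$ and $w$.

Take $\eta=\varepsilon/(3A_0)$, substitute $w=W$ and take expectations. Differentiation under the expectation is allowed because $g$ and its first two derivatives are bounded and continuous. The first inequality gives $|p-g|\le\varepsilon g/3$, whence $|p-p_0|\le\varepsilon p_0$. The second gives $D^2p(x)\le0$. Therefore, at the point $x$,

$$p^2\,\partial_v^2\ln p=p\,D^2p-(Dp)^2\le0 .$$

As $x$ and $v$ were arbitrary, this proves Lemma 2.

**Lemma 3.** *Let $v$ be a unit vector, $L>h(v)+h(-v)$ and $\eta'>0$. There is a real random variable $Y$ such that, for some $B,c>0$,*

$$E\,\omega(Yv)\le1+\eta',\qquad |Ee^{itY}|\le B\exp\{-c\,e^{\pi|t|/L}\}\quad(t\in R).$$

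**Proof.** Put $\alpha=h(v)$, $\beta=h(-v)$, $\mu=(\beta-\alpha)/2$ and $\lambda=2\pi/L$. For $\sigma>0$ consider the real even function

$$\psi(x)=\int_{-\infty}^\infty e^{itx}\exp\{-\sigma\cosh\lambda t\}\,dt .$$

Up to scaling, this is the classical Macdonald function of imaginary order.

Let $0<\theta<L/4$. Integrate by parts and move the contour to $\operatorname{Im}t=\theta\operatorname{sign}x$. Using $|\sinh\lambda(t\pm i\theta)|\le\cosh\lambda t$ and $\cosh\lambda t\ge|\sinh\lambda t|$, we find

$$|x\psi(x)|\le e^{-\theta|x|}\int\sigma\lambda\cosh\lambda t\;e^{-\sigma\cos(\lambda\theta)|\sinh\lambda t|}\,dt=\frac{2e^{-\theta|x|}}{\cos\lambda\theta}.\tag{10}$$

This bound does not depend on $\sigma$.

Let $Y$ have the density $Z^{-1}e^{\mu x}\psi^2(x)$. The constant $Z$ is finite by (10), because $|\mu|<L/2$. By evenness and Plancherel's theorem,

$$Z\ge\int\psi^2dx=2\pi\int e^{-2\sigma\cosh\lambda t}dt\to\infty\qquad(\sigma\to0).$$

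Furthermore,

$$\omega(xv)\,e^{\mu x}=(1+|x|)^{s+5}e^{(\alpha+\beta)|x|/2}.$$

Applying (10) with $4\theta>\alpha+\beta$, we see that $E[\omega(Yv);|Y|>d]\to0$ as $\sigma\to0$, for every $d>0$. Since $\omega$ is continuous and $\omega(0)=1$, the first assertion holds for small $\sigma$. Fix such a $\sigma$.

The convolution theorem and the addition formula for $\cosh$ give

$$\int e^{itx}\psi^2(x)\,dx=2\pi\int\exp\{-2\sigma\cosh(\pi t/L)\cosh\lambda u\}\,du .$$

Both sides are holomorphic for $|\operatorname{Im}t|<L/2$, so $t$ may be replaced by $t-i\mu$. The left side then becomes $Z\,Ee^{itY}$. On the right,

$$2\operatorname{Re}\cosh\frac{\pi(t-i\mu)}L\,\cosh\lambda u\ \ge\ \cos\frac{\pi\mu}L\,\Big(\cosh\frac{\pi t}L+\cosh\lambda u\Big),$$

and $\cos(\pi\mu/L)>0$. The second assertion follows, which proves Lemma 3.

**Proof of Theorem 2.** Take $g$ and $\eta$ from Lemma 2. Let $v_1,v_2,\dots$ be a sequence of unit vectors every tail of which is dense in the sphere, and put

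$$L_j=(1+1/j)\,[h(v_j)+h(-v_j)].$$

By Lemma 3 there are independent variables $Y_j$ with

$$E\,\omega(Y_jv_j)\le(1+\eta)^{2^{-j}},\qquad|Ee^{itY_j}|\le B_j\exp\{-c_je^{\pi|t|/L_j}\}.$$

Then $\sum E|Y_j|<\infty$, so $W=\sum Y_jv_j$ converges almost surely. Submultiplicativity of $\omega$ and Fatou's lemma give $E\,\omega(W)\le1+\eta$. By Lemma 2, the density $p(x)=E\,g(x-W)$ is log-concave and $|p-p_0|\le\varepsilon p_0$.

Its characteristic function satisfies, for every $j$,

$$|f(t)|\le B_j\exp\{-c_je^{\pi|(t,v_j)|/L_j}\}.$$

The support function of $\Omega-\Omega$ is $h(v)+h(-v)$, so $N(t)=\sup_j|(t,v_j)|/L_j$. By compactness of the sphere, for each $\delta>0$ there is $J$ such that

$$\max_{j\le J}\frac{|(t,v_j)|}{L_j}\ge\frac{N(t)}{1+\delta}\qquad\text{for all }t.$$

This gives (7).

Finally, apply (3) to $S=\{t:N(t)\le(1+\delta)^2\ell_n/\pi\}$. By (7),

$$\int_{R^s\setminus S}|f|^2\,dt\le B\,e^{-c(\ln n)^{1+\delta}}\int|f|\,dt=o(1/n).$$

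Hence

$$\limsup_{n\to\infty}\frac n{\ell_n^s}I_n^*(p)\le(1+\delta)^{2s}\,\frac{|\Omega-\Omega|}{(2\pi^2)^s}.$$

Letting $\delta\to0$ and using Theorem 1 completes the proof.

## 4. ASYMPTOTIC BEHAVIOUR OF $R_n^*$

For a convex body $K$ with the origin in its interior and with gauge $\|x\|_K$, put

$$q_K(x)=\frac{e^{-\|x\|_K}}{s!\,|K|}.$$

This is a log-concave density. Its Laplace domain is $\operatorname{int}K^\circ$, and $\|q_K\|^{-2}=2^ss!\,|K|$.

**Definition.** A convex body $K$ is *minimal* if $K=-K$ and $|K||K^\circ|=m_s$. A density is *standard* if it has mean zero and identity covariance matrix. A sequence $p^{(n)}\in\mathcal L_s$ is *asymptotically optimal* if $R_n(p^{(n)})/R_n^*\to1$.

**Theorem 3.** *For every fixed $s\ge1$,*

$$\lim_{n\to\infty}\frac n{(\ln\ln n)^s}\,R_n^*=\gamma_s=\Big(\frac2{\pi^2}\Big)^ss!\,m_s .$$

*An asymptotically optimal sequence of standard densities is relatively compact in $L_2$, and each of its limit points is $q_K$ for a minimal body $K$. Conversely, for every minimal $K$ the density $q_K$ is the $L_2$ limit of an asymptotically optimal sequence.*

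We begin with the geometric part. Its proof is the usual rearrangement argument based on the Brunn–Minkowski inequality.

**Lemma 4.** *If $p\in\mathcal L_s$ has Laplace domain $\Omega$, then*

$$|\Omega-\Omega|\ \ge\ 4^ss!\,m_s\,\|p\|^2 .$$

*Equality holds if and only if $p$ is a translate of $q_K$ with $K$ minimal.*

**Proof.** If $\Omega$ is unbounded, the left side is infinite. Otherwise let $h$ be the support function of $\Omega$, and let $K=\Omega^\circ=\{h\le1\}$. By (6),

$$p(x+w)\ge p(x)\,e^{-\|w\|_K}.\tag{11}$$

For $r>0$ define

$$p^\#(r)=\sup\{c>0:|\{p\ge c\}|\ge r^s|K|\},\qquad q(r)=\frac{e^{-r}}{s!\,|K|}.$$

With respect to the measure $d\nu=|K|\,d(r^s)$, these are the decreasing rearrangements of $p$ and $q_K$.

By (11), $\{p\ge c\}+uK\subset\{p\ge ce^{-u}\}$ for $u>0$. The Brunn–Minkowski inequality therefore gives

$$p^\#(r+u)\ge e^{-u}p^\#(r).$$

So $p^\#$ is continuous and $p^\#/q$ is non-decreasing. Both functions have $\nu$-integral one. Hence for some $r_0>0$

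$$p^\#\le q\ \text{ on }(0,r_0),\qquad p^\#\ge q\ \text{ on }(r_0,\infty).\tag{12}$$

The function $G=p^\#+q$ is strictly decreasing, and thus

$$\|p\|^2-\|q_K\|^2=\int(p^\#-q)\,[G-G(r_0)]\,d\nu\le0 .\tag{13}$$

Equality forces $p^\#=q$, and then $\max p=q_K(0)$. If $x_0$ is a point of maximum, (11) gives $p(x_0+w)\ge q_K(w)$. Both sides are densities, so they coincide.

Now let $\Omega_0=(\Omega-\Omega)/2$, whose support function is $[h(v)+h(-v)]/2$. We have

$$|K|=\frac1s\int_{|v|=1}h(v)^{-s}\,dv ,$$

and the analogous formula for $|\Omega_0^\circ|$. Strict convexity of $x^{-s}$ shows that $|K|\ge|\Omega_0^\circ|$, with equality only if $h$ is even. Consequently

$$|\Omega-\Omega|\,|K|\ge2^s|\Omega_0|\,|\Omega_0^\circ|\ge2^sm_s,\tag{14}$$

with equality throughout exactly when $K$ is minimal. Together with (13) and the value of $\|q_K\|$, this proves Lemma 4.

We also use two known facts.

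(i) Every standard density in $\mathcal L_s$ satisfies $p(x)\le a'e^{-a|x|}$, where $a,a'>0$ depend only on $s$ (see [16]).

(ii) If laws with log-concave densities converge weakly to a law with a density, then that density is log-concave, the densities converge in $L_1$, and the Laplace transforms converge pointwise on the Laplace domain of the limit (see [17], [18]).

**Proof of Theorem 3.** Let $p^{(n)}$ be any standard log-concave densities. By (i) and (ii), every subsequence has a further subsequence converging in $L_1$, and hence in $L_2$, to a standard $p\in\mathcal L_s$.

Let $\Omega$ be the Laplace domain of $p$, and let $C\subset\Omega$ be a convex body. The Laplace transforms are convex, so along this subsequence they converge uniformly on compact subsets of $\Omega$. The hypotheses of Lemma 1 therefore hold for all late terms with the same $\rho$ and $M$.

Apply (5), let $C$ increase to $\Omega$, and use Lemma 4. Along the subsequence,

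$$\liminf\frac n{\ell_n^s}R_n(p^{(n)})\ \ge\ \frac{|\Omega-\Omega|}{(2\pi^2)^s\|p\|^2}\ \ge\ \gamma_s.\tag{15}$$

By affine invariance, the infimum defining $R_n^*$ may be taken over standard densities. Thus $\liminf nR_n^*/\ell_n^s\ge\gamma_s$.

Next let $K$ be minimal. Let $\tilde p_j$ be the density given by Theorem 2 for $p_0=q_K$ and $\varepsilon=1/(j+1)$. Then $\tilde p_j\to q_K$ in $L_2$, and the equality case of Lemma 4 gives

$$\lim_{n\to\infty}\frac n{\ell_n^s}R_n(\tilde p_j)=\gamma_s\,\frac{\|q_K\|^2}{\|\tilde p_j\|^2}.$$

If $j(n)\to\infty$ slowly enough, it follows that $nR_n(\tilde p_{j(n)})/\ell_n^s\to\gamma_s$. This establishes the limit formula and the last assertion.

Finally, if $p^{(n)}$ is asymptotically optimal, both inequalities in (15) are equalities. By Lemma 4 the limit point $p$ is a translate of $q_K$ with $K$ minimal. Its mean is zero, so $p=q_K$. This completes the proof.

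## 5. EXAMPLES

**Example 1.** For any non-degenerate bivariate normal density, the substitution $z=|f(t)|^2$ in (1) gives

$$R_n(p)=\int_0^1\frac{1-z}{1+(n-1)z}\,dz\sim\frac{\ln n}n .$$

This is the order found in [1, Example 3]. Since $m_2=8$, Theorem 3 shows exactly how far it can be lowered among bivariate log-concave densities:

$$R_n^*\sim\frac{64}{\pi^4}\,\frac{(\ln\ln n)^2}n .$$

The minimal bodies in the plane are the centred parallelograms [19]. So every asymptotically optimal sequence of standard densities converges, after suitable rotations, to $\frac12e^{-\sqrt2(|x_1|+|x_2|)}$.

On the line, $R_n^*\sim8\pi^{-2}\ell_n/n$, and the limit is the Laplace density. That limit is itself far from optimal: its characteristic function is $(1+t^2/2)^{-1}$, so (1) is of order $n^{-3/4}$.

**Example 2.** The estimators of exponential type in [1] come arbitrarily close to the planar constant. Let $q$ be given by Theorem 2 for $p_0(x)=\frac12e^{-|x|}$, and put $p(x_1,x_2)=q(x_1)q(x_2)$. Take the kernel whose Fourier transform is

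$$\chi(A_ne^{\alpha|t_1|},A_ne^{\alpha|t_2|}),\qquad\alpha=\pi/2,\quad A_n=(\ln n)^{-b},\quad b>1,$$

where $\chi$ is the indicator of $[-1,1]^2$. This transform is the indicator of the square $|t_1|,|t_2|\le b\ell_n/\alpha$. By (7) the integrated squared bias is $o(1/n)$, so

$$\lim_{n\to\infty}\frac n{(\ln\ln n)^2}\,I_n=\Big(\frac b{\pi\alpha}\Big)^2 .$$

As $\varepsilon\to0$ we have $\|p\|^2\to1/16$. Letting also $b\to1$, the constant for the relative error tends to $64/\pi^4$.

**Example 3.** Log-concavity cannot be weakened to unimodality. For an integer $k$ with $2k>s+2$, let

$$p(x)=c\int_{|x|}^\infty r\Big(\frac{\sin r}r\Big)^{2k}dr .$$

This density decreases with $|x|$. It is an even entire function of $|x|$ of exponential type, so $f$ has compact support by the Paley–Wiener theorem. By (3), $I_n^*(p)=O(1/n)$.

**Example 4.** One may fix the covariance matrix instead of dividing by $\|p\|^2$. The proof of Theorem 3, with the approximating densities standardized again, gives

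$$\lim_{n\to\infty}\frac n{\ell_n^s}\inf_pI_n^*(p)=d_s:=\frac1{(2\pi^2)^s}\inf_p|\Omega-\Omega|,$$

where both infima are over standard log-concave densities.

Let such a density have bounded $\Omega$, put $K=\Omega^\circ$, and let $V_s$ be the volume of the unit ball. Symmetric decreasing rearrangement does not increase the second moment, so (12) yields

$$s=\int|x|^2p\,dx\ge\Big(\frac{|K|}{V_s}\Big)^{2/s}\int r^2p^\#\,d\nu\ge\Big(\frac{|K|}{V_s}\Big)^{2/s}s(s+1).$$

Combining this with (14), and using the product of Laplace densities for the upper bound, we obtain

$$\frac{m_s(s+1)^{s/2}}{\pi^{2s}V_s}\le d_s\le\Big(\frac{2\sqrt2}{\pi^2}\Big)^s .$$

Hence $d_1=2\sqrt2/\pi^2$ and $24/\pi^5\le d_2\le8/\pi^4$. The two planar bounds differ by less than five per cent. We have not determined $d_s$ exactly for $s\ge2$.
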